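# Exact limits of Reinforcement Learning with thermal fluctuations on periodic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the work of a control force is a small fraction $\epsilon$ of the thermal energy, elementary Reinforcement Learning methods recover only a fraction of order $\epsilon$ of the optimal gain. We determine what the best possible learner recovers in a transport task. The system hops on a $d$-dimensional periodic network with detailed balance and must reach a distant hyperplane. The sign with which the force acts is unknown in each state. Without prior training, the optimal efficiency vanishes as $\epsilon^{1/3}$ for $d=1$, as $\epsilon\sqrt{\ln(1/\epsilon)}$ for $d=2$, and as $\epsilon$ for $d\ge3$, and we determine the prefactors. For $d\ge3$, training does not even change the prefactor until its duration per unit distance reaches $\epsilon^{-(d+1)}$, up to logarithms. Beyond this threshold the efficiency tends to one, provided that the force can steer the system in every direction.

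---

Reinforcement Learning (RL) is increasingly used to steer colloids and other small objects. At these scales an action only slightly biases a motion dominated by thermal noise, and studies of navigation suggest that learning deteriorates as the noise grows [1,2]. Boccardo and Pierre-Louis [3] quantified this effect. If $\epsilon$ is the work of the force in one move divided by $k_BT$, the optimal gain is of order $\epsilon$, while Monte Carlo Learning and Q-Learning gain only $\epsilon^2$. They argued that the loss has a physical origin.

Their analysis concerns particular algorithms with a fixed stopping rule. As they note, a longer training removes the loss in a finite system. Two questions therefore remain. Is there a loss that no algorithm can avoid? How much training is needed to escape it?

Minimax results for RL [4–6] bound sample sizes or regret in terms of the number of states. Results on steering with an unknown drift [7,8] concern a few unknown parameters. In a large state space the difficulty is different. The learner keeps entering new states, and it controls how long it stays near each one. It may slow down to learn, or build a well-known region and use it as a base.

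Here we answer both questions for transport on periodic networks, optimizing over all algorithms. Without training, the $\epsilon^2$ law of Ref. [3] is the true limit exactly when the unforced motion is transient. In one and two dimensions, fluctuations return the system to the same states often enough to change the law. For $d\ge3$, training displays an all-or-nothing transition when the force can steer in every direction. Complete proofs are given in the Supplemental Material (SM).

***Network model.*** A state $x$ consists of a cell $\mathbf n(x)\in\mathbb Z^d$ and an internal configuration in a finite set $\mathcal C$. The unforced rates $k(x,y)$ are translation invariant, of finite range and irreducible. They satisfy detailed balance with periodic weights $\mu$, normalized by $\sum_{\mathcal C}\mu=1$. Under the action $a\in\{-1,0,1\}$ they become

$$k(x,y)\exp[\epsilon\,a\,\sigma_x\,u(x,y)].\tag{1}$$

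The displacement $u(x,y)=-u(y,x)$ conjugate to the force is translation invariant. The polarities $\sigma_x=\pm1$ specify which action pushes which way in each state. They are unknown and need not be periodic.

For $\sigma\equiv1$, Eq. (1) is the Arrhenius law of Ref. [3]. The model includes gridworlds and motors with internal states on a track. It also includes the clusters of Ref. [3], described by position and shape, whenever the moves connect all these states.

Write $\langle F\rangle_x=\sum_yk(x,y)F(x,y)$. By detailed balance, a periodic correction to $\mathbf n$ gives a position $\mathbf h$ whose increments satisfy $\langle\Delta\mathbf h\rangle_x=0$. Define

$$\mathbf f(x)=\langle u\,\Delta\mathbf h\rangle_x,\qquad I(x)=\langle u^2\rangle_x,\qquad \Sigma=\sum_{x\in\mathcal C}\mu(x)\langle\Delta\mathbf h\,\Delta\mathbf h^{\mathsf T}\rangle_x .$$

These are the local response, the rate of information gain, and the diffusion covariance. We fix a unit vector $\mathbf e$, set $h=\mathbf e\cdot\mathbf h$ and $f=\mathbf e\cdot\mathbf f$, and assume that $f\not\equiv0$. The aim is to minimize the mean first passage time $\tau_R$ from the origin to $\{\mathbf e\cdot\mathbf n\ge R\}$.

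***Learning algorithms.*** An algorithm knows $k$, $u$, $\epsilon$ and $R$. It observes the trajectory continuously and chooses its actions from the whole history, possibly at random. Before the run, it may train for a mean time of at most $BR$, with free resets to any state. Its best guaranteed velocity is

$$v_{\rm RL}(B)=\lim_{R\to\infty}\frac{R}{\inf_{\rm algorithms}\ \sup_\sigma\ \mathbb E_\sigma\tau_R}.\tag{2}$$

All statements hold whether the limit is read as a lower or an upper limit. We then let $\epsilon\to0$ at fixed $k$ and $u$.

A controller that knows $\sigma$ has optimal velocity $v_*=\epsilon\sum_{\mathcal C}\mu|f|+O(\epsilon^2)$. The unforced velocity is zero, so the analogue of the efficiency of Ref. [3] is $\eta=v_{\rm RL}/v_*$.

Our upper bounds already hold on average over independent uniform polarities. Tabular Monte Carlo Learning and Q-Learning, with symmetric initialization and tie-breaking, are insensitive to the names of the actions in each state. Their performance is thus the same for every $\sigma$, and the bounds apply to them even when $\sigma\equiv1$.

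***Vanishing efficiency of the best learner at small forces.*** Let

$$A=\sum_{x\in\mathcal C}\mu(x)^{3/2}|f(x)|\sqrt{I(x)}.$$

**Theorem 1.** *For every network as above, $v_{\rm RL}(0)\sim V$ as $\epsilon\to0$, where*

$$V=\begin{cases}\Big(\dfrac{32}{81\pi}\Big)^{1/3}\dfrac{\Gamma(2/3)}{\Gamma(4/3)}\,A^{2/3}\epsilon^{4/3},& d=1,\\[3mm] A\,\epsilon^2\Big(\dfrac{\ln(1/\epsilon)}{\pi\sqrt{\det\Sigma}}\Big)^{1/2},& d=2,\\[3mm] A_\infty\,\epsilon^2,& d\ge3.\end{cases}\tag{3}$$

*The constant $0<A_\infty<\infty$ is given by the one-state problems (S6) and (S7).*

As an example, take the hypercubic lattice with unit rates, $\mathbf e$ along an axis, and $u=\Delta h$. In dimensions one, two and three respectively,

$$\eta\simeq0.760\,\epsilon^{1/3},\qquad \eta\simeq\epsilon\sqrt{\ln(1/\epsilon)/\pi},\qquad \eta\simeq0.148\,\epsilon .$$

A heuristic argument explains the exponents. After $n$ visits to a state, the posterior mean of its polarity is of order $\epsilon\sqrt n$, which allows a drift $v\approx\epsilon^2\sqrt n$. This drift carries the system away after a time $v^{-2}$. During that time the number of returns $n$ is of order $1/v$ for $d=1$, $\ln(1/v)$ for $d=2$, and $1$ for $d\ge3$. Solving for $v$ gives the three laws. The main task in SM Secs. II and III is to show that no strategy does better, including those that deliberately accumulate knowledge.

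***All-or-nothing training.*** One might expect the efficiency to rise gradually, as the square root of the training time. For $d\ge3$ it does not.

**Theorem 2.** *Let $d\ge3$.*

*(i) If $B=o\big(\epsilon^{-(d+1)}/\ln(1/\epsilon)\big)$, then $v_{\rm RL}(B)\sim A_\infty\epsilon^2$, with the same constant as without training.*

*(ii) If the vectors $\mathbf f(x)$, $x\in\mathcal C$, span $\mathbb R^d$ and $B\ge\epsilon^{-(d+1)}\ln^{2d+1}(1/\epsilon)$, then $\eta\to1$.*

The spanning condition holds, for instance, on a hypercubic lattice with an enlarged cell in which $u$ is supported on $d$ disjoint edges, one along each axis.

Heuristically, knowledge helps only if the system can be kept among the known states. Training a tube of radius $r$ gives $B/r^{d-1}$ visits per state, hence a drift $\min(\epsilon,\epsilon^2\sqrt{B/r^{d-1}})$. Confinement requires a drift of at least $1/r$. This means $r\gtrsim1/\epsilon$ and $B\gtrsim\epsilon^{-4}r^{d-3}$. For $d\ge3$, no useful tube is cheaper than the narrowest one, in which the policy is already well learned.

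***Discussion.*** The loss of efficiency found in Ref. [3] is, in this transport problem, independent of the algorithm. It persists with perfect observation, unlimited memory and an arbitrarily long run. In three dimensions, training for as long as $o(\epsilon^{-2}/\ln(1/\epsilon))$ optimal untrained runs has no effect at leading order.

Our results do not cover the finite shape-control task of Ref. [3]. They also do not restrict a learner that exploits known correlations between the polarities of different states. Finally, a logarithmic gap remains between the two parts of Theorem 2.

---

# Supplemental Material

The constants $C$ and $c$ depend only on the network. The constant $C'$ may also depend on auxiliary parameters, but never on $\epsilon$, $\delta$ or $R$.

## I. Posterior dynamics

Let $Q$ be the law obtained with independent uniform polarities. A worst case dominates an average, so it suffices to prove upper bounds on the velocity under $Q$. We may assume that $\mathbb E_Q\tau_R<\infty$.

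Let $P$ be the law obtained with the same algorithm but with the unforced rates $k$. Let $\ell_t(x)$ be the time spent at $x$, including training, and put

$$S_t(x)=\sum_{s\le t:\,X_{s-}=x\ne X_s}a_su(x,X_s)-\langle u\rangle_x\int_0^ta_s\,d\ell_s(x).\tag{S1}$$

Under $P$, the $S(x)$ are orthogonal martingales with bounded jumps and predictable variations $I(x)\int a^2d\ell(x)$.

The likelihood factorizes over states. Hence the posterior mean of $\sigma_x$ is

$$m_t(x)=\tanh\big[\epsilon S_t(x)+O(\epsilon^3\ell_t(x))\big],\tag{S2}$$

where the argument of the hyperbolic tangent is additive in time. We regard $m$ as a function of the history, so that it is also defined under $P$.

Given the history, the rates under $Q$ are $k(1+\phi)$ with $\phi=\cosh(\epsilon au)-1+m\sinh(\epsilon au)$. The drift of $h$ is therefore

$$\beta=\epsilon afm+\epsilon^2a^2r+O(\epsilon^3),\qquad r(x)=\tfrac12\langle u^2\Delta h\rangle_x.\tag{S3}$$

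With $\psi_t=\epsilon^4+\epsilon^2m_t(X_t)^2$, we have $\beta^2+\langle\phi^2\rangle\le C\psi$.

**Lemma 1.** *Let $b_t(x)=\epsilon\sup_{s\le t}|m_s(x)|$. For every set of states $\Omega$ and every stopping time $\rho$,*
$$\mathbb E_Q\sum_{x\in\Omega}b_\rho(x)^2\le C\epsilon^4\,\mathbb E_Q\,\ell_\rho(\Omega).$$

*Proof.* The process $m(x)$ is a $Q$-martingale of finite variation. Its jumps are at most $C\epsilon$ and occur at a bounded rate, only from $x$. Apply Doob's inequality. ∎

**Lemma 2.** *Condition on the history at a stopping time, taken as the origin of time. Let $\rho$ be a stopping time, $H=\int_0^\rho\psi$ and $0<\theta\le1$. Let $\rho'$ be the earlier of $\rho$ and the time at which $\int\psi$ reaches $\theta$. If $F$ is determined at time $\rho'$, then $|\mathbb E_QF-\mathbb E_PF|\le C\sqrt\theta\,\|F\|_{L^2(P)}$. Moreover,*

$$\Big|\mathbb E_Q[h(X_{\rho'})-h(X_0)]-\mathbb E_P\!\int_0^\rho\!\beta\,\Big|\le C\big[\theta+P(H\ge\theta)\big]^{1/2}\big(\mathbb E_P[\rho H]\big)^{1/2}.\tag{S4}$$

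*Proof.* Let $Z_t$ be the density of $Q$ with respect to $P$ on the observed history. Then $Z_t^2\exp(-\int_0^t\langle\phi^2\rangle)$ is a positive local martingale under $P$. Thus $\mathbb E_P(Z_{\rho'}-1)^2\le C\theta$, which gives the first claim. Apply it to $F=\int_0^{\rho'}\beta$, and bound $\mathbb E_P\int_{\rho'}^\rho|\beta|$ by Cauchy–Schwarz, using $(\int_0^\rho|\beta|)^2\le C\rho H$. ∎

**Lemma 3.** *Suppose that a procedure started without data lasts at most a time $w$ and changes $h$ by a bounded amount. If its mean advance under $Q$ is at least $\xi>0$ from every state, then $v_{\rm RL}(0)\ge\xi/w$.*

*Proof.* Repeat the procedure. Before each repetition, discard the data and draw new independent uniform signs $\sigma'_x$. Multiply the actions at $x$ by $\sigma'_x$. For any $\sigma$ and any past, the effective polarities $\sigma_x\sigma'_x$ are independent and uniform. By optional stopping, the mean number of repetitions is at most $R/\xi+O(1)$ as $R\to\infty$. ∎

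We also record the informed velocity. For a periodic $\alpha(x)\in\{-1,1\}$, set $\mathbf v_\alpha=\sum_{\mathcal C}\mu\alpha\mathbf f$. Let $\boldsymbol\chi_\alpha$ be a periodic solution of $\langle\Delta\boldsymbol\chi_\alpha\rangle=\mathbf v_\alpha-\alpha\mathbf f$. Under the policy $a=\sigma_x\alpha(x)$, the drift of $\mathbf h+\epsilon\boldsymbol\chi_\alpha$ is $\epsilon\mathbf v_\alpha+O(\epsilon^2)$. For $\alpha=\operatorname{sgn}f$, no other action increases the $\mathbf e$-component of this drift by more than $O(\epsilon^2)$. Optional stopping gives the stated value of $v_*$. Here and below, $\operatorname{sgn}0=1$.

## II. Two and more dimensions

We use the standard Gaussian bound and local limit theorem for periodic reversible chains [9,10]:

$$p_t(x,y)\le C(1+t)^{-d/2}e^{-c\min(|x-y|,\,|x-y|^2/t)},\qquad p_t(x,x)\sim\frac{\mu(x)}{(2\pi t)^{d/2}\sqrt{\det\Sigma}}.\tag{S5}$$

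In addition, $p_t(x,y)$ is of order $t^{-d/2}$ for large $t$ when $|x-y|=O(\sqrt t)$. Put $G_t=\int_0^tp_s\,ds$ and $g_x(t)=G_t(x,x)$. The function $g_x$ is slowly varying.

### A. The value of one state

For a trajectory started at $x$ without data, define

$$W_x(t)=\sup_a\ \mathbb E_P\int_0^t\big[a_sf(x)S_s(x)+a_s^2r(x)\big]\,d\ell_s(x).\tag{S6}$$

The supremum runs over all algorithms. It is nondecreasing in $t$, because $a=0$ is allowed.

**Lemma 4.** *For $d=2$, $W_x(t)=\big(|f(x)|\sqrt{I(x)/2}+o(1)\big)g_x(t)^{3/2}$. For $d\ge3$,*

$$A_\infty:=\sum_{x\in\mathcal C}\mu(x)\frac{W_x(\infty)}{g_x(\infty)}\in(0,\infty).\tag{S7}$$

*In both cases, the mean number of translates of $x$ visited by time $t$ under $P$ is asymptotic to $\mu(x)t/g_x(t)$.*

*Proof.* The range estimate follows the classical argument [11]. The mean time spent at translates of $x$ is $\mu(x)t+O(1)$. By the Markov property at first visits, the mean number visited lies between $[\mu t-O(1)]/g_x(t)$ and $[\mu(1+\lambda)t+O(1)]/g_x(\lambda t)$, for every $\lambda>0$. Slow variation gives the claim.

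Let $q(t)$ be the rate, per unit time spent at $x$, of excursions longer than $t$. The last-exit decomposition is
$$1=p_t(x,x)+\int_0^tp_s(x,x)q(t-s)\,ds.$$
Applied at $t$ and at $2t$, it gives
$$1-Ct^{-d/2}\Big(1+\int_0^tq\Big)\le q(t)g_x(t)\le1.$$
Hence $qg_x\to1$.

The time $\Lambda$ spent at $x$ before the first such excursion is exponential with mean $1/q$. We have $\ell_t(x)\le\Lambda$ and $\mathbb E(\Lambda-\ell_t(x))=o(g_x)$. By Burkholder's inequality, uniformly over algorithms,

$$\Lambda+\sup S(x)^2=O(g_x(t))\quad\text{in every }L^p(P),\tag{S8}$$

where the supremum runs until $\ell(x)=\Lambda$.

Consider the rule $a=\operatorname{sgn}(fS)$, updated on each arrival and at intervals $\lambda$. It satisfies $a^2=1$ and $afS\ge|fS|-C\lambda$.

*Case $d\ge3$.* Finiteness follows from (S8). Detailed balance and the antisymmetry of $u$ give $\sum_{\mathcal C}\mu r=0$, so the terms in $r$ cancel in (S7) for this rule. If $f(x)\ne0$, then with positive probability the first exit has $u\neq0$, the system returns, and both holding times exceed one. On that event $\int|S|\,d\ell\ge c$, because $S$ makes a nonzero jump and is Lipschitz between jumps. Taking $\lambda$ small proves positivity.

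*Case $d=2$.* The term in $r$ is $O(g_x)$. By (S8) and Hölder's inequality, replacing $\ell_t(x)$ by $\Lambda$ costs $o(g_x^{3/2})$.

Parametrize $S$ by the time $l$ spent at $x$. Conditioning on $\Lambda>l$ removes the long excursions, which changes the exit rates by $O(q)$. Up to $O(ql)$, the score is then a martingale with bounded jumps and predictable variation at most $Il$. This variation is $(I+O(q))l$ if $a^2=1$.

Add independent Gaussian noise to supply any missing variance. Jensen's inequality and the martingale central limit theorem give, for $l$ of order $g_x$,
$$\mathbb E[\,|S|\mid\Lambda>l\,]\le\sqrt{2Il/\pi}+o(\sqrt{g_x}),$$
with equality if $a^2=1$. The left side is always at most $\sqrt{Il}+Cql$. Dominated convergence and the identity $\int_0^\infty e^{-ql}\sqrt{2Il/\pi}\,dl=\sqrt{I/2}\;q^{-3/2}$ conclude the proof. ∎

On the hypercubic lattice with $d\ge3$, let $p_{\rm ret}$ be the return probability. Here $r=0$. Before the final exit, $S$ is a simple random walk of rate $2p_{\rm ret}a^2$, and the final exit has rate $2d(1-p_{\rm ret})$. The sign rule is thus optimal, and
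$$A_\infty=2\big[(1+d(1-p_{\rm ret})/p_{\rm ret})^2-1\big]^{-1/2}.$$

### B. One window

Set $L=1/V$. By Lemma 4 and (S5), for $t$ of order $L^2$,

$$V\sim\epsilon^2\sum_{x\in\mathcal C}\mu(x)\frac{W_x(t)}{g_x(t)},\qquad \epsilon^4L^2g_x(t)\le C.\tag{S9}$$

Fix a small $\kappa>0$ and let $w=\kappa L^2$. A *window* opened at $y$ lasts a time $w$. It closes *early* if $|h-h(y)|$ reaches $L/2$ or if $\int\psi$ reaches $\sqrt\kappa$.

**Lemma 5.** *Let $\Omega\supset\{|h-h(y)|<L/2\}$, and suppose that the posterior at the opening satisfies*

$$\epsilon^2\sum_{x\in\Omega}G_w(y,x)\,m_0(x)^2\le\kappa^2.\tag{S10}$$

*For small $\epsilon$ and every algorithm, the displacement over the window satisfies*
$$\mathbb E_Q\Delta h\le(1+C\kappa^{1/4})\kappa L,\qquad\mathbb E_Q|\Delta\mathbf h|^2\le C\kappa L^2,\qquad Q(\text{early})\le C\kappa^{1/4}.$$
*If $m_0\equiv0$, some algorithm has $\mathbb E_Q\Delta h\ge(1-C\kappa^{1/4})\kappa L$.*

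*Proof.* Count $S$ and $\ell$ from the opening. Let $\rho$ be the earlier of $w$ and the exit time from $\{|h-h(y)|<L/2\}$. Since $|\tanh(s+s')-\tanh s'|\le2|\tanh s|$, Eq. (S2) gives
$$m=\epsilon S+O(|m_0|+\epsilon^2S^2+\epsilon^3\ell),\qquad |m|\le2|m_0|+\epsilon|S|+C\epsilon^3\ell.$$

Let $g=\max_xg_x(w)$. The range estimate and (S8), applied at first visits, give
$$\mathbb E_P\!\int_0^w(S^2+\ell)(X_t)\,dt\le Cwg,\qquad \mathbb E_P\!\int_0^w\ell(X_t)^2dt\le Cwg^2.$$
Together with (S3), (S9) and (S10), these imply $\mathbb E_PH\le C\kappa$ and
$$\mathbb E_P\!\int_0^\rho\!\beta=\epsilon^2\,\mathbb E_P\!\int_0^\rho(afS+a^2r)\,dt+O(\kappa^{3/2}L)+o(L).$$

Set $a=0$ after $\rho$. Conditionally on its first visit, each state $x$ contributes at most $W_x(w)$ to the last expectation. By the range estimate and (S9), the main term is at most $(1+o(1))\kappa L$.

Now apply Lemma 2 with $\theta=\sqrt\kappa$. The error in (S4) is at most $C\kappa^{5/4}L$, which proves the first bound. Under $P$, early closure has probability at most $C\sqrt\kappa$, so Lemma 2 also gives the third bound. For the second, the martingale part of $\Delta\mathbf h$ has variance at most $Cw$, and its drift part has square at most $Cw\theta$.

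For the last claim, use a nearly optimal rule for $W_x(\kappa w)$ at each state first visited before time $(1-\kappa)w$, and $a=0$ otherwise. Under $P$ these rules do not interact. Their main term over the full time $w$ is $(1-\kappa-o(1))\kappa L$. Since $P(\rho<w)\le C\kappa$, stopping at $\rho$ costs at most $C\kappa^{3/2}L$. Apply (S4) again. ∎

Lemmas 3 and 5, with $\kappa\to0$, give $v_{\rm RL}(0)\ge(1-o(1))V$.

### C. Stored knowledge cannot be exploited

Assume that $B=0$ if $d=2$, and that $B$ is as in Theorem 2(i) if $d\ge3$. Fix $\gamma>0$, then a large $K$, then a small $\kappa$.

Cut the route into slabs $\Omega=\{z<h\le z+KL\}$. Let $t_0$ be the first time of the run at which $h>z$. Put $T=(1-\gamma)KL^2$ and $b=b_{t_0+T}$. If $t_\Omega$ is the mean training time spent in $\Omega$, Lemma 1 gives

$$\mathbb E_Q\sum_\Omega b^2\le C\epsilon^4(T+t_\Omega).\tag{S11}$$

For large $R$, the average of $t_\Omega$ over the slabs is at most $2BKL$.

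Call $y\in\Omega$ *informed* if $\sum_{x\in\Omega}G_w(y,x)b(x)^2>\kappa^2$. Let $N$ be the number of layers $\{j\le h<j+1\}$ that contain an informed state. We claim that

$$\mathbb E_QN=o(L)\quad\text{on average over the slabs.}\tag{S12}$$

For $d=2$, (S5) gives $G_w(y,x)\le C+C\ln_+[L/(1+|h(x)-j|)]$ when $y$ is in layer $j$. Summing over the layers gives $N\le C'L\sum b^2$. Then (S11) gives $\mathbb E_QN\le C'L/\ln(1/\epsilon)$.

For $d\ge3$, we have $G_w(y,x)\le C(1+|x-y|)^{2-d}$. Since $b\le\epsilon$, the states within distance $c\kappa/\epsilon$ of $y$ contribute at most $\kappa^2/2$. For the other states, $G_w(y,x)\le C'\max(1/\epsilon,|h(x)-j|)^{2-d}$. Summing over the layers gives $N\le C'\epsilon^{d-3}\ln(1/\epsilon)\sum b^2$. By (S11), the average of $\mathbb E_QN/L$ is at most $C'\epsilon^{d+1}\ln(1/\epsilon)(L+B)$, which tends to zero. This proves (S12).

During $[t_0,t_0+T]$, open a window whenever none is open, $z+L\le h\le z+(K-1)L$, and (S10) holds. In this range of heights, the current state is informed whenever no window is open. Jumps are bounded, so the advance during one such gap is at most $C(N+1)$.

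Let $n=\lceil(1-\gamma/2)K/\kappa\rceil$. Lemma 5 has two consequences.

- If more than $n$ windows open, at least $\gamma K/(2\kappa)$ of the first $n$ close early. This has probability at most $C\kappa^{1/4}/\gamma$.
- By Doob's inequality, outside an event of probability $C/(\gamma^2K)$, every sum of consecutive advances among the first $n$ windows is at most $(1-\gamma/4)KL$.

Suppose that neither exception occurs and that the slab is crossed by time $t_0+T$. Consider a passage from $z+L$ to $z+(K-1)L$ that stays between these heights. It consists of consecutive complete windows, at most two partial windows, and at most $n+1$ gaps. Hence
$$(K-2)L\le(1-\gamma/4)KL+3L+C(n+1)(N+1).$$
For large $K$ this forces $N\ge L/C'$.

By (S12), the probability of crossing a slab within time $T$ is therefore at most $\gamma$ on average, for small $\epsilon$. Summing over the slabs gives
$$\liminf_{R\to\infty}\mathbb E_Q\tau_R/R\ge(1-\gamma)^2L.$$
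This proves Theorem 1 for $d\ge2$, and Theorem 2(i). ∎

## III. One dimension

Here stored knowledge matters. We compare the motion with an excited random walk [12] whose bias grows as the square root of the number of visits. The resulting constant is the speed of a Brownian motion with local-time drift, for which formulas are known [13,14]. The comparison in Sec. III C uses the branching description of Ref. [15] and the monotonicity idea of Ref. [16]. The new step is to show that this walk bounds every learner.

Set $\Theta=(A\epsilon^2\sqrt{2/\pi})^{-2/3}$ and $L=\Sigma\,\Theta$, so that $\epsilon^4L^3$ is constant. Fix an integer $K$ and numbers $T,M>1$. Let $1/\delta$ be an integer and $J=K/\delta$. We take $\epsilon\to0$ and then $\delta\to0$. An event is *likely* if its probability tends to one in this limit, uniformly over algorithms.

Level $j$ is the height $z+j\delta L$. A *step from $j$* starts on arrival at that level, and ends when level $j-1$ or $j+1$ is reached or passed. We start at level $0$ and consider two cases.

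- **(a)** The algorithm is arbitrary, level $0$ has just been reached for the first time, and $j_0=0$.
- **(b)** There are no prior data, the action $a=\operatorname{sgn}(fm)$ is chosen on arrival at each state, and $j_0=-J$.

In both cases no time has yet been spent in the set $\Omega$ of states strictly between levels $j_0$ and $J$. Steps from levels $j_0<j<J$ are called *inner*. Let $N_j$ count the completed steps from $j$.

Let $\rho$ be the first time at which one of the following occurs:

- level $J$ is reached;
- a time $TL\Theta$ has elapsed;
- $n=\lceil2T/\delta^2\rceil$ inner steps have been completed;
- $L\sum_\Omega b_t^2>M$.

By Lemma 1, the last cause has $Q$-probability at most $CT/M$.

We need some facts about an unforced step started at $y$. By optional stopping, it goes up with probability $\frac12+o(1)$ and has mean duration $(1+o(1))\delta^2L\Theta$. At a state $x$ whose distance from the starting level is $s\delta L$, with $s<1$, it spends a mean time

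$$G(y,x)=\mu(x)\Theta\,[\delta(1-s)+o(1)].\tag{S13}$$

Indeed, by reversibility, $G(y,x)/\mu(x)$ is proportional to the probability of hitting $y$ from $x$ before the step ends. By recurrence and optional stopping, this probability is $1-s+o(1)$. The mean duration fixes the normalization. By the Markov property, the duration and the times spent at single states have exponential tails, on the scales $(\delta L)^2$ and $\delta L$.

### A. Removing the force

Let $P'$ use the unforced rates during inner steps, and the rates of $Q$ otherwise.

**Lemma 6.** *An event determined at time $\rho$ that is likely under $P'$ is likely under $Q$.*

*Proof.* By (S2) and (S13), an unforced step, or the remainder of one, satisfies
$$\mathbb E\int\psi\le C\delta L\epsilon^2\sum m(x)^2+C\delta^3+o(1).$$
The sum runs over the states of the step, and $m$ is taken at its start.

Under $P'$, the levels of the inner steps follow a reflected simple random walk, up to $o(1)$ in total variation. In $\lceil\kappa/\delta^2\rceil$ steps, this walk visits its most visited level at most $C\sqrt\kappa/\delta$ times on average. Before $\rho$, the mean increase of $\int\psi$ over that many inner steps is thus at most $CM\sqrt\kappa$, whatever the past.

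Divide the time into episodes. An episode ends after $\lceil\kappa/\delta^2\rceil$ inner steps, or when the integral of $\psi$ over inner steps has increased by $\theta$. The first claim of Lemma 2 holds for $P'$ with this integral. Choose $\theta$ small, and then $\kappa$ small. Under $Q$, each episode then has conditional probability at most $\frac12$ of ending in the second way before $\rho$.

The mean number of episodes is therefore at most $C'$. It follows that the relative entropy of $Q$ with respect to $P'$ at time $\rho$ is at most $C'$. The entropy inequality $Q(E)\le(C'+\ln2)/\ln(1/P'(E))$ gives the result. ∎

The law of large numbers now has the following likely consequence under $Q$. Until $\rho$, the time spent in inner steps differs by less than $L\Theta$ from $\delta^2L\Theta$ times their number. In particular, the third cause of stopping does not occur.

### B. The bias of a step

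Put
$$p_i^\pm=\tfrac12\big(1+\delta\sqrt{\delta\min(i,n)}\pm\delta^{8/7}\big).$$

**Lemma 7.** *The following is likely under $Q$. Every step started before $\rho$ from a level $j\ge j_0+2$ has conditional probability at most $p^+_{N_j}$ of going up. In case (b), this probability is also at least $p^-_{N_j}$.*

*Proof.* We first work under $P'$, completing any inner step in progress at $\rho$.

*Times spent at single states.* Let $x$ lie between levels $j>j_0$ and $j+1$, at fraction $s$. It is occupied only during inner steps. By (S13), at the ends of steps,
$$\frac{\ell(x)}{\mu(x)\Theta}-\delta[(1-s)N_j+sN_{j+1}]$$
is, up to $o(1)$, a martingale with at most $n$ increments of order $\delta$ in every $L^p$. Up to a bounded term, $N_j-N_{j+1}$ is the number of down steps minus the number of up steps from these two levels.

Burkholder's inequality shows that $\ell(x)/(\mu(x)\Theta)$ stays within $O(\sqrt\delta)$ of both $\delta N_j$ and $\delta N_{j+1}$, in every $L^p$. It also shows that $Y(x)=\sup_t(S_t(x)^2+\ell_t(x))/\Theta$ is bounded in every $L^p$.

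Call $x$ *regular* if these deviations stay below $\delta^{1/3}$ and $Y(x)\le\delta^{-0.1}$. A state is irregular with probability smaller than any power of $\delta$. It is therefore likely that

$$\sum_{x\ \rm irregular}(1+Y(x))^2\le\delta^3L.\tag{S14}$$

*Averaging the scores.* Fix a possible starting state $y$ at a level $j\ge j_0+2$, and an integer $i\le n$. The number of such pairs is bounded as $\epsilon\to0$. For each state $x$ of that step with $I(x)>0$, let $l(x)=\mu(x)\Theta(\delta i+2\delta^{1/3})$ and
$$\Psi_t(x)=\mathbb E_{\mathcal N}\Big|S_t(x)+\sqrt{I(x)\,[l(x)-\ell_t(x)]}\;\mathcal N\Big|,$$
where $\mathcal N$ is a standard Gaussian variable. Stop $\Psi(x)$ when $l-\ell$ reaches $\mu\Theta\delta^{1/3}$. States with $I=0$ have $f=0$ and play no role.

As a function of $(\ell,S)$, $\Psi$ solves the backward heat equation and is convex in $S$. At fixed $\delta$, its third derivative in $S$ is $O(1/\Theta)$. Itô's formula gives
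$$\Psi_t(x)\le\sqrt{2I(x)l(x)/\pi}+\mathcal M_t(x)+O(1),$$
with equality in case (b).

The martingales $\mathcal M(x)$ are orthogonal and have variance $O(L)$. Their sum with weights $G(y,x)|f(x)|$ is thus $O(L^2)$ in probability, uniformly in time. This is negligible on the scale $L^{5/2}$ of the main term. When a step from $j$ starts with $N_j=i$, every regular state satisfies $0\le\Psi-|S|\le C\delta^{1/6}\sqrt\Theta$.

Combine these facts with (S2), (S13), (S14) and the definition of $\Theta$. It is likely that, at the start of every step concerned,

$$\epsilon\sum_xG(y,x)|f(x)m(x)|\le\delta^2L\big(\sqrt{\delta N_j}+C'\delta^{1/6}\big),\qquad \epsilon^2\sum_xm(x)^2\le C\delta^{0.9}/L,\tag{S15}$$

where the sums run over the states of the step. In case (b), the first inequality also holds reversed, with $-C'$ in place of $C'$. By Lemma 6, all this is likely under $Q$.

*One step under $Q$.* Condition on a start at which (S15) holds. Apply Lemma 2 to this step, with $\theta=\sqrt\delta$. Minkowski's inequality gives $\|H\|_{L^2(P)}\le C\delta^{1.9}$. The error in (S4) is therefore $O(\delta^{2.2}L)$. Truncation has $Q$-probability $O(\delta^{3/2})$, so removing it costs $O(\delta^{5/2}L)$.

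In $\mathbb E_P\int\beta$, the change of $m$ during the step contributes $O(\epsilon^2(\delta L)^{5/2})=O(\delta^{5/2}L)$. The last two terms of (S3) contribute $o(L)$. What remains is at most the first sum in (S15), and equals it in case (b). Dividing the mean advance by $\delta L$ proves the lemma, since all errors are $o(\delta^{8/7})$. ∎

### C. Comparison with a diffusion

Consider the $i$th step from $j$, counted from $i=0$, if it starts before $\rho$. Let $p$ be its conditional probability of going up. Draw $U_{j,i}$ uniformly in $[0,p]$ if it goes up, and in $(p,1]$ otherwise. Complete the array with independent uniform variables. Each variable is uniform given the past, and its index is known before it is drawn. The $U_{j,i}$ are therefore independent and uniform.

Let $F_j^\pm(q)$ count the entries with $U_{j,i}>p_i^\pm$ that precede the $q$th entry with $U_{j,i}\le p_i^\pm$, and let $F_j^\pm(0)=0$. Define Markov chains, running downwards, by
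$$Z_J^\pm=0,\qquad Z_j^\pm=F_j^\pm\big(Z_{j+1}^\pm+\mathbf 1_{j\ge0}\big).$$

Let $D_j$ count the down steps from $j$. On the event of Lemma 7, two comparisons hold for $j\ge j_0+2$.

In case (a), suppose that level $J$ is reached at time $\rho$. There have been $D_{j+1}+1$ up steps from $j$, each with $U_{j,i}\le p_i^+$. Thus $D_j\ge F_j^+(D_{j+1}+1)$, and $D_j\ge Z_j^+$ by induction.

In case (b), we have $D_j\le Z_j^-$ until $\rho$. At a first violation, fewer than $Z_{j+1}^-+\mathbf 1_{j\ge0}$ up steps would have been made from $j$. Every entry with $U_{j,i}\le p_i^-$ produces an up step. Hence at most $Z_j^-$ down steps can have been made, a contradiction.

For $j\ge0$, condition on $2\delta Z_{j+1}^\pm=\zeta$ in a bounded range. By Wald's identities, the next increment of $2\delta Z^\pm$ has mean $2\delta(1-\frac23\zeta^{3/2})+o(\delta)$ and variance $4\delta\zeta+o(\delta)$. Its fourth moment is $O(\delta^2)$. By the diffusion approximation [17, Ch. 7], both rescaled chains converge, in the variable $s=\delta(J-j)\in[0,K]$, to the unique solution of
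$$d\zeta=2\big(1-\tfrac23\zeta^{3/2}\big)ds+2\sqrt\zeta\,d\mathcal W,\qquad\zeta_0=0,$$
where $\mathcal W$ is a Brownian motion. This diffusion is ergodic, with invariant density proportional to $\exp(-\frac49\zeta^{3/2})$. Consequently, as $K\to\infty$,
$$\frac1K\int_0^K\zeta\,ds\ \longrightarrow\ \bar\zeta=\Big(\frac94\Big)^{2/3}\frac{\Gamma(4/3)}{\Gamma(2/3)}.$$

*Upper bound.* In case (a), take $T=(1-\gamma)K\bar\zeta$. Reaching $J$ requires at least $2\sum_{j\ge2}Z_j^+$ inner steps. Multiplied by $\delta^2$, this number converges in law to $\int_0^K\zeta$. In the limit, the probability of advancing by $KL$ within time $TL\Theta$ is thus at most
$$CT/M+\Pr\Big(\int_0^K\zeta\le T+1\Big).$$
This is below $\gamma$ if $K$, and then $M$, are large. Summing over consecutive slabs gives $\liminf_R\mathbb E_Q\tau_R/R\ge(1-\gamma)^2\Theta\bar\zeta$ for small $\epsilon$.

*Lower bound.* In case (b), take $T=(1+\gamma)K\bar\zeta$. Below level $0$, $Z^-$ is dominated by a branching process with geometric offspring of mean $1+O(\delta^{8/7})$. Since $\zeta_K$ is tight in $K$, this process starts with $O(1/\delta)$ individuals. It dies out within $O(1/\delta)$ generations and has total size $O(1/\delta^2)$. These bounds hold in probability as $\delta\to0$, with constants independent of $K$.

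The total number of steps is at most $J+2\sum_jZ_j^-$. Take $K$, and then $M$, large. With probability at least $1-\gamma$, level $J$ is reached before level $j_0+1$ and within time $TL\Theta$. Stop the procedure at the first of these three events. Its mean advance is at least $(1-2\gamma)KL-O(1)$, and Lemma 3 applies.

Letting $\gamma\to0$ gives $v_{\rm RL}(0)\sim1/(\Theta\bar\zeta)$, which is Eq. (3) for $d=1$. ∎

## IV. Training along a tube

We prove Theorem 2(ii). The convex hull $\mathcal V$ of the vectors $\mathbf v_\alpha$ is symmetric. By the spanning condition, it contains a ball of some radius $\lambda>0$ about the origin. Let $\mathbf v=\mathbf v_{\operatorname{sgn}f}$ and fix $0<\gamma<1$. Then $\mathcal V$ contains the ball of radius $\gamma\lambda$ about $(1-\gamma)\mathbf v$.

Set $t_*=\epsilon^{-2}\ln^2(1/\epsilon)$ and $\varrho=\epsilon t_*$. Place checkpoints $\mathbf y_j=j(1-\gamma)\varrho\,\mathbf v$ along the route. Call a probability *negligible* if it is smaller than every power of $\epsilon$.

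*Training.* Observe each state within distance $C\varrho$ of a checkpoint for a time $t_*$, with $a=1$ and a reset after each jump. This takes a time at most
$$C(R+\varrho)\varrho^{d-1}t_*=C(R+\varrho)\,\epsilon^{-(d+1)}\ln^{2d}(1/\epsilon),$$
which is within the budget for small $\epsilon$ and large $R$.

The score has mean $\sigma_x\epsilon I(x)t_*+O(\epsilon^2t_*)$. By Bernstein's inequality, its sign equals $\sigma_x$ except with negligible probability when $I(x)>0$. When $I(x)=0$, the polarity is irrelevant.

*One stage.* Suppose that the system is within $\gamma\lambda\varrho$ of $\mathbf y_j$. Its displacement to $\mathbf y_{j+1}$ is then $\varrho$ times a convex combination of the $\mathbf v_\alpha$. Apply the corresponding policies, with the estimated polarities, for the corresponding fractions of $t_*$. Abort the stage if the system leaves the trained ball around $\mathbf y_j$.

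Except with negligible probability, all relevant estimates in that ball are correct. Apply Bernstein's inequality to $\mathbf h+\epsilon\boldsymbol\chi_\alpha$, and use $\varrho^2/t_*=\ln^2(1/\epsilon)$. Except with negligible probability, the stage is not aborted and ends within $\gamma\lambda\varrho$ of $\mathbf y_{j+1}$.

*Recovery.* After a failure, we reach a chosen state $y$ next to $\mathbf y_{j+1}$ without using the training data.

Lemma 5 holds uniformly over the direction $\mathbf e$. Indeed, $f$ and $r$ are linear in $\mathbf e$, so $W_x(t)$ is Lipschitz in $\mathbf e$ uniformly in $t$. The spanning condition makes $A_\infty$ positive on the whole unit sphere.

Use the windows of Lemma 5, directed towards $y$, with fresh random signs as in Lemma 3. At distance $D$ from $y$, one window changes $D^2$ on average by at most $-c\kappa\epsilon^{-2}D+C\kappa\epsilon^{-4}$. The system thus comes within $C\epsilon^{-2}$ of $y$ in mean time at most $CD^2$.

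Then set $a=0$ for a time $\epsilon^{-4}$. By the local limit theorem, the system ends at $y$ with probability at least $c\epsilon^{2d}$. Its mean square distance to $y$ remains $O(\epsilon^{-4})$. Repeating these two operations reaches $y$ in mean time at most $C'\epsilon^{-2d-4}$, for every $\sigma$ and every past.

Failures are negligible, so each stage, including recovery, has mean duration at most $(1+o(1))t_*$. Hence $v_{\rm RL}(B)\ge(1-\gamma-o(1))v_*$. No learner exceeds the informed velocity, and $\gamma$ is arbitrary. ∎
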